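# Closed-Loop Unbiased Estimation under Differential Privacy: A Sharp Worst-Case Bound for Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Agents that react to a randomized environmental state need each report to be unbiased given all earlier reports. We study this requirement, called closed-loop unbiasedness, in a linear system of $N$ agents whose profiles are $\varepsilon$-differentially private in the $\ell_1$ metric. Accuracy is measured by the $\ell_1$ induced norm of the error covariance, in the worst case over all real profiles. The bound of Wang, Mitra and Dullerud shows that this cost is at least $2\Delta^2/(N\varepsilon)^2$, where $\Delta$ is the $\ell_2$ sensitivity of the trajectory. We prove that, for the worst systems of effective memory at most $\kappa$, closed-loop unbiasedness multiplies this bound by $(1+o(1))\ln\kappa$. The lower bound applies to all closed-loop unbiased mechanisms, additive or not. It holds for explicit stable systems on which merely uncorrelated errors cost only a constant factor. The matching upper bound holds for every linear system. For a single private scalar, we determine all achievable sequences of variances exactly.

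**Keywords:** ε-differential privacy, unbiased estimation, martingale noise, minimax lower bounds, multi-agent control systems

## 1. INTRODUCTION

A driver reroutes when the reported congestion is high, and a generator changes its output when the reported frequency drifts. If the reports are randomized for privacy, zero mean error does not protect such decisions from bias. When today's error predicts tomorrow's, a rule that acts after a high report acts on systematically wrong values. For this reason, stochastic approximation and stochastic control commonly assume that measurement errors form a martingale difference sequence.

Wang et al. (2017) studied privacy and unbiased estimation for $N$ linear agents coupled through their average state. They showed that an unbiased estimate of a component of the average profile has worst-case variance at least $2/(N\varepsilon)^2$, twice the Cramér–Rao bound, and that Laplace noise on the inputs attains this value. That noise passes through the dynamics, so the errors in the published environmental state are in general predictable from earlier errors.

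We ask how far their bound can be raised when each report must be unbiased given the earlier ones. Let $G$ be the matrix mapping the average profile to the environmental trajectory, and let $\Delta$ be its largest Euclidean column norm. We call $\kappa=\|G\|_1\|G\|_\infty/\Delta^2$ the *effective memory*. A filter with $L$ coefficients equal to $\pm1$ has $\kappa=L$. In units of $\Delta^2/(N\varepsilon)^2$, the bound of Wang et al. says that the cost is at least $2$. In the same units we prove the following.

* There are stable systems with $\kappa\le 3L$ on which every closed-loop unbiased private mechanism costs at least $(2-o(1))\ln L$. On an explicit family of them, a private mechanism with unbiased, uncorrelated errors costs at most $4+o(1)$.
* On every system, cost $2\ln\kappa+4\ln(1+\ln\kappa)+28$ is achievable. The lower bound is therefore sharp, including its leading constant.
* A single private scalar can be reported $R$ times, each time conditionally unbiased, with variance $2R/\varepsilon^2$, and this is optimal. Independent Laplace reports need $2R^2/\varepsilon^2$.

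Three lines of earlier work are closest. First, optimality results for Laplace noise (Koufogiannis et al., 2015; Wang et al., 2017) and packing bounds (Hardt and Talwar, 2010) apply equally to mechanisms with uncorrelated errors. On our explicit systems, no such bound can exceed $4+o(1)$.

Second, independent output noise is closed-loop unbiased. Gaussian noise scales with $\Delta$ but gives only approximate privacy. Laplace noise gives pure privacy but scales with the $\ell_1$ sensitivity (Dwork et al., 2006; Le Ny and Pappas, 2014), which costs $2L$ for a $\pm1$ filter. We know of no better closed-loop unbiased mechanism for these filters under pure privacy. Tree mechanisms (Dwork et al., 2010; Chan et al., 2011) gain accuracy by reusing noise, which makes their errors predictable. Cummings et al. (2016) show that traders can profit from privacy noise in prediction markets.

Third, Zou (2026) showed that rare Laplace perturbations of the inputs give pure privacy to mechanisms whose log-likelihood has bounded curvature. Our upper bound uses this device. The perturbations persist over time, so we add a correction that cancels their conditional mean exactly.

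Section 2 fixes notation. Section 3 states the bounds for a linear parametric model, and Section 4 applies them to multi-agent systems. Section 5 concludes. The longer proofs are in the appendices.

## 2. PRELIMINARIES

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_p$ for both the $\ell_p$ norm and the matrix norm it induces. Thus $\|G\|_1$ is the largest absolute column sum, $\|G\|_\infty$ is the largest absolute row sum, and
$$\|G\|_2^2\le\|G\|_1\|G\|_\infty .\tag{1}$$
For $G\neq0$ with largest Euclidean column norm $\Delta$, put $\kappa=\|G\|_1\|G\|_\infty/\Delta^2\ge1$. The letter $C$ and the constants in $O(\cdot)$ are absolute.

The law $\mathrm{Lap}(s)$ has density $e^{-|w|/s}/(2s)$ and variance $2s^2$. The entropy of a probability vector is $H(p)=-\sum_ip(i)\ln p(i)$. We use the standard facts that privacy survives post-processing and data-independent mixing, and that the privacy parameters of independent releases add.

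## 3. CLOSED-LOOP UNBIASED ESTIMATION IN LINEAR PARAMETRIC MODELS

Let $\theta\in\mathbb R^d$ be private. At each time $t\in[R]$ we publish an estimate $X_t\in\mathbb R^m$ of $G_t\theta$. Stack the matrices $G_t$ into $G$ and the reports into $X$. A *mechanism* is a measurable family of laws $\mathbb P_\theta$ of $X$ with finite second moments.

### 3.1 Privacy and Closed-Loop Unbiasedness

We use the metric form of privacy (Chatzikokolakis et al., 2013) and the accuracy measure of Wang et al. (2017).

**Definition 1.** A mechanism is *$\varepsilon$-private* if
$$\mathbb P_\theta[X\in O]\le e^{\varepsilon\|\theta-\theta'\|_1}\,\mathbb P_{\theta'}[X\in O]$$
for all $\theta,\theta'$ and all Borel sets $O$. Its *cost* is $\sup_\theta\|\mathrm{Cov}_\theta(X)\|_1$.

**Definition 2.** A mechanism is *closed-loop unbiased* if, for all $\theta$ and $t$,
$$\mathbb E_\theta[X_t\mid X_1,\dots,X_{t-1}]=G_t\theta .$$

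Equivalently, $\sum_tK_t^\top(X_t-G_t\theta)$ has mean zero for all bounded gains $K_t$ computed from earlier reports. The covariance is then block diagonal. For $m=1$, the cost is simply the largest variance of a report.

Let $V(G)$ be the infimum of the cost over $1$-private closed-loop unbiased mechanisms. By scaling, the infimum at level $\varepsilon$ is $V(G)/\varepsilon^2$, and $V(\alpha G)=\alpha^2V(G)$. Deleting rows or columns cannot increase $V$, since we may discard those outputs or set those inputs to zero.

A standard averaging argument reduces lower bounds to additive noise.

**Lemma 1.** *Take a $1$-private closed-loop unbiased mechanism of finite cost, and let $\gamma>0$. There is a martingale difference sequence $Z=(Z_t)$ such that*
$$\mathbb P[Z\in O]\le e^{\|u\|_1}\,\mathbb P[Z\in O+Gu]\quad\text{for all }O,u.\tag{2}$$
*Its covariance is $(1+\gamma)^2$ times an average of the matrices $\mathrm{Cov}_\theta(X)$.*

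*Proof.* Draw $\theta$ from the density $\pi$ with independent $\mathrm{Lap}(1/\gamma)$ components. Then $Z^0=X-G\theta$ is a martingale difference sequence, and
$$\mathbb P[Z^0\in O+Gu]=\int\pi(\theta-u)\,\mathbb P_{\theta-u}[X\in O+G\theta]\,d\theta\ge e^{-(1+\gamma)\|u\|_1}\mathbb P[Z^0\in O].$$
Take $Z=(1+\gamma)Z^0$. ∎

### 3.2 Achievable Performance

For one private scalar the problem has an exact solution.

**Proposition 2.** *Let $d=m=1$, $G_t=g_t$ and $v_t>0$. An $\varepsilon$-private closed-loop unbiased mechanism with $\sup_\theta\mathrm{Var}_\theta(X_t)\le v_t$ for all $t$ exists if and only if*
$$\sum_t\frac{g_t^2}{v_t}\le\frac{\varepsilon^2}{2}.\tag{3}$$

Thus the precision $\varepsilon^2/2$ of one Laplace release can be divided among any number of conditionally unbiased reports without loss. With many private inputs, the loss is at most logarithmic.

**Theorem 3.** *For every $G\ne0$,*
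$$2\Delta^2\le V(G)\le\big(2\ln\kappa+4\ln(1+\ln\kappa)+28\big)\Delta^2 .$$
*The upper bound is achieved by adding noise that is independent of $\theta$ and generated online.*

The left inequality is the bound of Wang et al. applied to the longest column of $G$.

### 3.3 Performance Bound for Incoherent Inputs

The logarithm is necessary when many inputs have nearly orthogonal responses of similar magnitude at the same times.

**Assumption 1.** The reports are scalar, and $G\in\mathbb R^{R\times U}$ has $U\ge3$ columns $g_1,\dots,g_U$ of unit Euclidean norm, with

(A1) $R\le U^2$;

(A2) $|\langle g_i,g_j\rangle|\le(\ln U)^{-13}$ for $i\ne j$.

**Theorem 4.** *Under Assumption 1, with $\beta=\sum_t\max_iG_{ti}^2$,*
$$V(G)\ge\frac{2\ln U-C\sqrt{\ln U\,\ln\ln U}}{\beta}.$$

For example, a normalized Hadamard matrix has $\Delta=\beta=1$ and $\kappa=U$, so $V(G)=(2+o(1))\ln U$. Laplace noise on its inputs gives covariance exactly $2I$. The whole factor $\ln U$ is thus due to the difference between uncorrelated errors and martingale errors.

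The proof considers weights proportional to $e^{\lambda\langle g_i,Z\rangle}$, with $\lambda$ slightly above $1$. Privacy forces these weights to concentrate on few indices. Martingale noise of variance $v$ can lower their entropy, initially $\ln U$, by only about $\lambda^2\beta v/2$. The resulting threshold is the freezing point of the random energy model (Derrida, 1981). The main difficulty is that only second moments are bounded, so the noise may have rare large jumps. We show that their effect lies in a set of small metric entropy, and that the concentration holds uniformly over that set.

**Remark 5.** The variance bounds in Section 3.2 cannot be made to hold conditionally on every history. Let $d=m=1$, $\varepsilon=1$ and $g_t=\pm1$ for $t\in[L]$, and suppose all conditional variances are at most $v$. Let $O$ be the event that $g_tX_t\ge3\sqrt v$ for at least half of the times. Cantelli's inequality and a Chernoff bound give $\mathbb P_0[O]\le0.6^L$ and $\mathbb P_{6\sqrt v}[O]\ge1-0.6^L$. Privacy then forces $v=\Omega(L^2)$.

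## 4. CLOSED-LOOP UNBIASED ESTIMATION IN MULTI-AGENT SYSTEMS

In the model of Wang et al. (2017), agent $i\in[N]$ has state $y_i(t)\in\mathbb R^n$ and input $\theta_i(t)\in\mathbb R^n$, with
$$y_i(t+1)=ay_i(t)+b\theta_i(t)+cx(t),\qquad x(t)=\frac1N\sum_iy_i(t).$$
Its profile is $D_i=(y_i(0),\theta_i(0),\dots,\theta_i(T-1))$, where $T\ge1$. Write $A=a+c$, and let a bar denote the average over agents. Then
$$x(t+1)=Ax(t)+b\bar\theta(t),$$
so $(x(0),\dots,x(T))=G\bar D$ for a block lower triangular matrix $G$. In this section, $\Delta$ and $\kappa$ refer to this matrix.

### 4.1 Reduction to the Parametric Model

Let $V^*$ be the infimum of the cost over closed-loop unbiased reports of $x(0),\dots,x(T)$ that are $\varepsilon$-private in $D=(D_1,\dots,D_N)$. Then
$$V^*=\frac{V(G)}{N^2\varepsilon^2}.\tag{4}$$
Indeed, a mechanism that is $N\varepsilon$-private in $\bar D$ is $\varepsilon$-private in $D$. Conversely, restricting an $\varepsilon$-private mechanism to $D_1=\dots=D_N$ gives one that is $N\varepsilon$-private in $\bar D$.

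**Remark 6.** Our mechanisms add a martingale difference sequence that does not depend on the profiles. They therefore remain conditionally unbiased when the agents choose their inputs from earlier reports. The lower bounds use only fixed profiles.

### 4.2 Performance Bound on Reporting the Environmental State

The extremal systems are shift registers. Let $h\in\{\pm1\}^L$, with $h_j=0$ outside $[L]$. Take $n=L+1$, index the coordinates by $0,\dots,L$, and choose any $a,c$ whose sum satisfies
$$(Ax)_0=L\sum_{j=1}^Lh_jx_j,\qquad(Ax)_1=0,\qquad(Ax)_j=x_{j-1}\quad(2\le j\le L).\tag{5}$$
Let $b$ be diagonal, with entry $1$ at coordinate $1$ and entry $L^{-2}$ elsewhere. The matrix $A$ is nilpotent, and $b$ is invertible, as Wang et al. require.

**Assumption 2.** The even autocorrelations of $h$ are small:

(A3) $\big|\sum_jh_jh_{j+2r}\big|\le L(\ln L)^{-13}$ for all $r\ge1$.

A fraction $1-o(1)$ of all sign sequences satisfies (A3). For random $h$ and fixed $r$, the nonzero products are independent signs, so this follows from Hoeffding's inequality and a union bound.

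An explicit example with $L=2^k$ is the coefficient sequence of the Rudin–Shapiro polynomial (Rudin, 1959), given by $P_0=1$ and $P_{k+1}(z)=P_k(z^2)+zP_k(-z^2)$. The parallelogram law gives
$$|P_k(z)|^2+|P_k(-z)|^2=2L\qquad(|z|=1).\tag{6}$$
Hence all the sums in (A3) vanish.

**Theorem 7.** *Let $V_0=\Delta^2/(N\varepsilon)^2$.*

*(i) For every system and horizon,*
$$2\le V^*/V_0\le2\ln\kappa+4\ln(1+\ln\kappa)+28 .$$

*(ii) For the system (5), with (A3) and $T\ge2L$, we have $\kappa\le3L$ and, as $L\to\infty$,*
$$V^*/V_0=2\ln L+O\big(\sqrt{\ln L\,\ln\ln L}\big).$$

*(iii) If $h$ in (ii) is the Rudin–Shapiro sequence, there is an $\varepsilon$-private additive mechanism with unbiased, uncorrelated errors and cost at most $(4+o(1))V_0$.*

*In particular, the supremum of $V^*/V_0$ over systems with $\kappa\le K$ is $(2+o(1))\ln K$ as $K\to\infty$.*

*Proof.* Part (i) follows from (4) and Theorem 3.

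For (ii), a unit placed in coordinate $j\ge1$ travels through coordinates $j,\dots,L$ and produces $Lh_j,\dots,Lh_L$ in coordinate $0$. A unit placed in coordinate $0$ vanishes after one step. Hence
$$\Delta^2=L^3+L,\qquad\|G\|_1=L^2+L.$$
Each $x_j(t)$ with $j\ge1$ involves one profile entry with coefficient $1$ and fewer than $L$ entries with coefficient $L^{-2}$. Thus $\|G\|_\infty\le2L^2$, and $\kappa\le3L$ for $L\ge2$. The upper bound now follows from (i).

For the lower bound, put $U=\lfloor L/\ln L\rfloor$. Keep only the inputs to coordinate $1$ at times $0,2,\dots,2U-2$, and the reports of coordinate $0$ that they affect. After division by $L^{3/2}$, the columns are even shifts of $h/\sqrt L$ and occupy at most $L+2U$ rows. For large $L$, Assumption 1 holds and $\beta\le1+2/\ln L$. Theorem 4 gives
$$V(G)\ge L^3\Big(2\ln L-O\big(\sqrt{\ln L\,\ln\ln L}\big)\Big).$$

For (iii), write $G=G'+G''$, where $G'$ keeps the entries of magnitude $L$. Apart from zero rows and columns, $G'/L$ is a submatrix of the convolution operator of $h$, because the initial value of coordinate $j$ acts as an input at time $-j$. By (6), $\|G'\|_2\le L\sqrt{2L}$. All absolute row and column sums of $G''$ are at most $2L$, so $\|G''\|_2\le2L$ by (1). Therefore $\|G\|_2^2\le(2+o(1))\Delta^2$.

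By scaling, take $N\varepsilon=1$. Publish $G(\bar D+w)+\zeta$, where $w$ has independent $\mathrm{Lap}(1)$ entries and $\zeta$ is an independent centered Gaussian with covariance $2\|G\|_2^2I-2GG^\top$. This mechanism is private, and its covariance is $2\|G\|_2^2I$. ∎

Long memory alone does not force the logarithm.

**Proposition 8.** *If $n=1$ and $|a+c|\le1$, then $V^*\le CV_0$ for every horizon.*

For the integrator $a+c=b=1$, this gives $V^*=\Theta(T/(N\varepsilon)^2)$. Independent, identically distributed Laplace noise costs $2(T+1)^2/(N\varepsilon)^2$.

## 5. CONCLUSION

When private reports must be unbiased given their past, the constant $2$ of Wang et al. (2017) remains exact for a single private scalar. For the worst linear systems of effective memory at most $\kappa$, it becomes $(2+o(1))\ln\kappa$. This increase occurs even on systems where uncorrelated errors cost only a constant factor.

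The lower bound is asymptotic, and the constant in its error term is large. We have not determined the second-order term, nor the optimal cost of each individual system. Proposition 8 shows that the latter is not a function of $\Delta$ and $\kappa$ alone.

## Appendix A. PROOF OF PROPOSITION 2

By scaling, take $\varepsilon=1$. At times with $g_t=0$ we may publish $0$, so assume that every $g_t\ne0$.

*Necessity.* Let $F=\sum_tg_t^2/v_t$, take $Z$ from Lemma 1, and put $S=F^{-1}\sum_tg_tZ_t/v_t$. Shifting $Z$ by $Gu$ shifts $S$ by $u$. Applying (2) to $\{S>0\}$ and $\{S\le0\}$ gives $\mathbb P[|S|\ge r]\ge e^{-r}$ for $r>0$. Hence
$$\mathbb ES^2\ge2.\tag{A.1}$$
The $Z_t$ are uncorrelated, so $\mathbb ES^2\le(1+\gamma)^2/F$. Letting $\gamma\to0$ gives (3).

*Sufficiency.* Let $\Lambda$ be the Lévy process with $\mathbb Ee^{i\omega\Lambda(r)}=(1+\omega^2)^{-r}$. Then $\Lambda(1)\sim\mathrm{Lap}(1)$ and $\mathbb E\Lambda(r)^2=2r$. For $r<r'$ we have the classical identity (see Mansuy and Yor, 2005)
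$$\mathbb E[\Lambda(r)\mid\Lambda(s),\,s\ge r']=\frac r{r'}\Lambda(r').\tag{A.2}$$
It follows from exchangeability of the increments when $r/r'$ is rational, and from $L^2$ continuity in general.

Put $\tau_t=2\sum_{s\le t}g_s^2/v_s\le1$ and $M_t=\tau_t\Lambda(1/\tau_t)$, with $\tau_0=M_0=0$. By (A.2), $M$ is a martingale, and $\mathbb EM_t^2=2\tau_t$. Publish
$$X_t=g_t\Big(\theta+\frac{M_t-M_{t-1}}{\tau_t-\tau_{t-1}}\Big).$$
These reports are closed-loop unbiased, with variance $2g_t^2/(\tau_t-\tau_{t-1})=v_t$.

Since $1/\tau_t\ge1$, the variables $M_t-\tau_t\Lambda(1)$ are jointly independent of $\Lambda(1)$. Thus $X$ is a post-processing of $\theta+\Lambda(1)$, and is $1$-private. ∎

## Appendix B. PROOF OF THEOREM 3

For the lower bound, take $Z$ from Lemma 1 and a column $g$ of norm $\Delta$. The proof of (A.1) applies to $S=\langle g,Z\rangle/\Delta^2$. Hence
$$2\Delta^2\le\|\mathrm{Cov}(Z)\|_2\le\|\mathrm{Cov}(Z)\|_1,$$
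and we let $\gamma\to0$.

For the upper bound, scale so that $\Delta=1$. Let $g_{ti}\in\mathbb R^m$ be column $i$ of $G_t$, and set
$$s=2\ln\kappa+4\ln(1+\ln\kappa)+24,\qquad\eta=13e^{-s/2},\qquad\alpha_{ti}=\frac{\|g_{ti}\|_1}{3\|G\|_1}.$$
Note that $\sum_t\alpha_{ti}\le1/3$.

*The mechanism.* Draw independently
$$\zeta_t\sim\mathcal N(0,sI_m),\quad J_i\sim\mathrm{Bernoulli}(\eta),\quad B_{ti}\sim\mathrm{Bernoulli}(\alpha_{ti}),\quad w_{ik}\sim\mathrm{Lap}(2^ks)\quad(k\ge0).$$
Let $K_{ti}=1+\sum_{r<t}B_{ri}$. Put $e_{ti}=0$ if $\alpha_{ti}=0$, and otherwise
$$e_{ti}=\Big(1-\frac{B_{ti}}{\alpha_{ti}}\Big)w_{i0}+\frac{B_{ti}}{\alpha_{ti}}\,w_{iK_{ti}}.\tag{B.1}$$
Publish $X_t=G_t\theta+Z_t$, where
$$Z_t=\zeta_t+\sum_iJ_ie_{ti}g_{ti}.$$
The terms $J_iw_{i0}$ are the sparse perturbation of Zou (2026). The factors $B_{ti}/\alpha_{ti}$ remove its conditional bias, in the manner of randomized debiasing (Rhee and Glynn, 2015).

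*Unbiasedness.* Condition on all $J_i$, on the variables $\zeta_r,B_{ri}$ with $r<t$, and on the $w_{ik}$ with $k<K_{ti}$. These determine the earlier noise. Conditionally, $B_{ti}/\alpha_{ti}$ has mean $1$, and $w_{iK_{ti}}$ is centered and independent of it. So $e_{ti}$ and $Z_t$ have conditional mean zero.

*Cost.* We have $\mathbb E4^{K_{ti}}=4\prod_{r<t}(1+3\alpha_{ri})\le4e$. Therefore
$$\mathbb Ee_{ti}^2\le\frac{(2+8e)s^2}{\alpha_{ti}}\le\frac{72s^2\|G\|_1}{\|g_{ti}\|_1}.$$
Since $\mathrm{Cov}(Z_t)=sI+\eta\sum_i\mathbb E[e_{ti}^2]\,g_{ti}g_{ti}^\top$, its absolute column sums are at most
$$s+72\eta s^2\kappa=s+\frac{936\,e^{-12}s^2}{(1+\ln\kappa)^2}\le s+4.$$
Here we used $s\le24(1+\ln\kappa)$.

*Privacy.* It suffices to vary one coordinate $\vartheta=\theta_i$. Let $g$ be column $i$ of $G$, so $\|g\|_2\le1$. The contributions of the other coordinates are added independently and may be omitted.

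Given $J_i=1$ and the variables $B_{ti}$, the two coefficients in (B.1) sum to $1$. The output is then a post-processing of the values $\vartheta+w_{ik}$, whose total privacy parameter is at most $\sum_k2^{-k}/s\le1$. This handles every component of the mixture in which $J_i=1$ and some $B_{ti}=1$.

We treat the remaining two components together, following Zou's smoothing argument. At a fixed output point, let $f(\vartheta)$ be the density of $\mathcal N(\vartheta g,sI)$, and let $\psi(\vartheta)=\mathbb Ef(\vartheta+w_{i0})$. The two components have combined density
$$\Phi=(1-\eta)f+\eta q\psi,\qquad q=\prod_t(1-\alpha_{ti})\ge\tfrac23 .$$
Laplace smoothing gives $|\psi'|\le\psi/s\le\psi/2$. With $S=f'(\vartheta)/f(\vartheta)$, we also have
$$f(\vartheta+w)\ge f(\vartheta)\,e^{Sw-w^2/(2s)}.$$
If $|S|>1$, integrate over those $w$ that have the sign of $S$ and satisfy $s\le|w|\le s+1$. Using $s\ge2$ and $e^x\ge ex$, we get
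$$\psi\ge\frac f{2s}\,e^{(|S|-1)s+s/2-7/4}\ge\frac f2\,(|S|-1)\,e^{s/2-3/4}.$$
Because $13>6e^{3/4}$, it follows that $(|S|-1)_+f\le\eta q\psi/2$. Consequently
$$|\Phi'|\le(1-\eta)f+(|S|-1)_+f+\eta q\psi/2\le\Phi .$$
So $\ln\Phi$ is $1$-Lipschitz in $\vartheta$. Summing the components proves privacy. ∎

## Appendix C. PROOF OF THEOREM 4

Write $\ell=\ln U$. By enlarging $C$, we may assume that $U$ is large. Delete any zero rows and put $\mu_t=\max_i|G_{ti}|$.

By Lemma 1, it suffices to consider a martingale difference sequence $Z$ that satisfies (2) and $\mathbb EZ_t^2\le v$, and to show that
$$\beta v\ge2\ell-C\sqrt{\ell\ln\ell}.\tag{C.1}$$
We may assume that $\beta v\le2\ell$.

Let $W_i=\langle g_i,Z\rangle$ and fix $\lambda\in(1,2]$. Let $\mathcal K\subset\mathbb R^U$ be the convex hull of the $4R$ vectors
$$\pm5\ell^4\,(G_{ti}/\mu_t)_{i\in[U]},\qquad\pm5\ell^4\,(G_{ti}^2/\mu_t^2)_{i\in[U]},\qquad t\in[R].\tag{C.2}$$

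The first lemma uses the martingale property and does not use privacy. Its construction is a discrete form of stochastic localization (Eldan, 2013).

**Lemma C.1.** *There is a random probability vector $p$ on $[U]$ with*
$$\mathbb EH(p)\ge\ell-\frac{\lambda^2\beta v}{2(1-8\ell^{-2})}.\tag{C.3}$$
*Moreover, with probability at least $1-2/\ell$, there are $\phi\in\mathcal K$ and $c_0\in\mathbb R$ such that*
$$|\ln p(i)-c_0-\lambda(W_i+\phi_i)|\le256\quad\text{for all }i.\tag{C.4}$$

*Proof.* Let $\mathbb E_{t-1}$ denote expectation given $Z_1,\dots,Z_{t-1}$. Define
$$Z_t'=Z_t\mathbf 1\{\mu_t|Z_t|\le\ell^{-2}\},\qquad\xi_t=Z_t'-\mathbb E_{t-1}Z_t'.$$
Then $\mathbb E_{t-1}\xi_t=0$, $\mu_t|\xi_t|\le2\ell^{-2}$ and $\mathbb E\xi_t^2\le v$. Since $\mathbb E_{t-1}Z_t=0$,
$$\mathbb E|Z_t-\xi_t|\le2\,\mathbb E|Z_t-Z_t'|\le2\ell^2\mu_tv.$$
Recall that $\sum_t\mu_t^2v=\beta v\le2\ell$. By Markov's inequality, with probability at least $1-2/\ell$,
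$$\sum_t\mu_t^2\xi_t^2\le2\ell^2\quad\text{and}\quad\sum_t\mu_t|Z_t-\xi_t|\le4\ell^4.\tag{C.5}$$

Let $p_0$ be uniform, and define recursively
$$\bar G_t=\sum_ip_{t-1}(i)G_{ti},\qquad y_{ti}=\lambda(G_{ti}-\bar G_t)\xi_t,\qquad p_t(i)=p_{t-1}(i)(1+y_{ti}).$$
We have $|y_{ti}|\le4\mu_t|\xi_t|\le8\ell^{-2}$ and $\sum_ip_{t-1}(i)y_{ti}=0$. So each $p_t$ is a positive probability vector. Put $p=p_R$.

The change in entropy at step $t$ is
$$H(p_t)-H(p_{t-1})=-\sum_ip_{t-1}(i)\,y_{ti}\ln p_{t-1}(i)-\sum_ip_{t-1}(i)(1+y_{ti})\ln(1+y_{ti}).$$
The first sum has conditional mean zero. For the second, we use
$$(1+y)\ln(1+y)\le y+\frac{y^2}{2(1-8\ell^{-2})}\quad(|y|\le8\ell^{-2}),\qquad\sum_ip_{t-1}(i)y_{ti}^2\le\lambda^2\mu_t^2\xi_t^2 .$$
Taking expectations and summing over $t$ gives (C.3).

Now assume (C.5). Since $|\ln(1+y)-y+y^2/2|\le|y|^3$ for $|y|\le1/2$,
$$\Big|\ln p(i)+\ell-\sum_t\big(y_{ti}-\tfrac12y_{ti}^2\big)\Big|\le8\ell^{-2}\cdot16\sum_t\mu_t^2\xi_t^2\le256.$$
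Up to a term independent of $i$, the sum on the left equals $\lambda(W_i+\phi_i)$, where
$$\phi_i=\sum_t\big(\xi_t-Z_t+\lambda\bar G_t\xi_t^2\big)G_{ti}-\frac\lambda2\sum_t\xi_t^2G_{ti}^2 .$$
This expresses $\phi$ as a combination of the vectors $(G_{ti}/\mu_t)_i$ and $(G_{ti}^2/\mu_t^2)_i$. By (C.5), the absolute values of the coefficients sum to at most $4\ell^4+6\ell^2\le5\ell^4$. Hence $\phi\in\mathcal K$. ∎

The second lemma uses privacy and does not use the martingale property. It must hold uniformly in $\phi$, because the vector $\phi$ above depends on $Z$.

**Lemma C.2.** *With probability at least $1-1/\ell$, simultaneously for all $\phi\in\mathcal K$,*
$$\sum_i\exp\Big(W_i+\phi_i-\max_{i'}(W_{i'}+\phi_{i'})\Big)\le C\ell^{12}.\tag{C.6}$$

*Proof.* First fix a deterministic $\phi\in\mathbb R^U$. Put $Y=W+\phi$, $Y^*=\max_iY_i$ and $k=\lceil\ell^{11}\rceil$. For an integer $1\le j\le\lceil\ell\rceil$, let $\nu_j$ be the number of indices with $Y_i>Y^*-j$.

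For each $k$-element set $I\subset[U]$, let $O_I$ be the set of values of $Z$ for which $Y_i>Y^*-j$ for all $i\in I$. Translate $O_I$ by $(j+2)\sum_{i\in I}g_i$. By (A2), this adds $(j+2)\mathbf 1\{i\in I\}$ to each $Y_i$, up to an error of at most $k(j+2)\ell^{-13}\le1$.

After the translation, every coordinate in $I$ is strictly larger than every coordinate outside $I$. The translated sets are therefore disjoint for different $I$. By (2),
$$\mathbb E\binom{\nu_j}k=\sum_I\mathbb P[Z\in O_I]\le e^{k(j+2)}.$$
Since $\binom\nu k\ge(\nu/k)^k$ for $\nu\ge k$, we obtain
$$\mathbb P[\nu_j\ge ke^{j+3}]\le e^{-k}.$$
Thus, except with probability $\lceil\ell\rceil e^{-k}$,
$$\sum_ie^{Y_i-Y^*}\le\sum_{j=1}^{\lceil\ell\rceil}\nu_je^{-(j-1)}+Ue^{-\ell}\le e^4k\lceil\ell\rceil+1.\tag{C.7}$$

We now cover $\mathcal K$ by Maurey's sampling argument (Pisier, 1981). Each $\phi\in\mathcal K$ is the mean of a distribution on the vectors (C.2). Average $q=\lceil50\ell^8\ln(4U)\rceil$ independent samples from it. By Hoeffding's inequality, each coordinate of the average differs from that of $\phi$ by more than $1$ with probability at most $1/(2U)$. So some such average is within $1$ of $\phi$ in $\ell_\infty$.

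By (A1), there are at most $(4R)^q\le e^{C\ell^{10}}$ possible averages. The probability that (C.7) fails for one of them is at most $\lceil\ell\rceil e^{C\ell^{10}-\ell^{11}}\le1/\ell$. Passing from an average to a vector within distance $1$ changes the left side of (C.7) by a factor of at most $e^2$. ∎

To finish, note that (C.4) and (C.6) hold together with probability at least $1-3/\ell$. On that event, let $i^*$ maximize $W_i+\phi_i$. Since $p(i)\le p(i)/p(i^*)$, the two estimates give
$$\sum_ip(i)^{1/\lambda}\le C\ell^{12}\le\ell^{13}.$$
By Jensen's inequality,
$$\Big(1-\frac1\lambda\Big)H(p)=\sum_ip(i)\ln\big(p(i)^{1/\lambda-1}\big)\le\ln\sum_ip(i)^{1/\lambda}\le13\ln\ell .$$
Off that event, $H(p)\le\ell$. Combining these bounds with (C.3) yields
$$\ell-\frac{\lambda^2\beta v}{2(1-8\ell^{-2})}\le\mathbb EH(p)\le\frac{26\ln\ell}{\lambda-1}+3 .$$
The choice $\lambda=1+\sqrt{(\ln\ell)/\ell}$ gives (C.1). ∎

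## Appendix D. PROOF OF PROPOSITION 8

By (4), we must show that $V(G)\le C\Delta^2$. Compared with $b=1$, a general $b$ multiplies $V(G)$ by at most $\max(1,b^2)$, and multiplies $\Delta^2$ by at least half of that. So take $b=1$.

After reindexing, the targets are $x_t=\sum_{s=1}^tA^{t-s}\theta_s$ for $t\in[R]$, where $R=T+1$. Put
$$\sigma=\sum_{r=0}^{R-1}|A|^r\le2\sum_{r=0}^{R-1}A^{2r}=2\Delta^2,$$
and choose the integer $J\ge0$ with $\sigma\le2^J<2\sigma$.

We use the dyadic decomposition of Dwork et al. (2010) and Chan et al. (2011). Split $[t]$ into aligned blocks of length $2^J$, followed by at most one aligned block of each length $2^j$ with $j<J$. A block $I$ ending at $r$ contributes $A^{t-r}S_I$ to $x_t$, where $S_I=\sum_{s\in I}A^{r-s}\theta_s$.

For each block of length $2^j$, report its nonzero contributions by an independent copy of the mechanism of Proposition 2, applied to $S_I$ with $\varepsilon_j=2^{(j-J)/3}/5$. Publish the sum of the reports at each time. This sum is closed-loop unbiased. It is $1$-private because each input enters one block per level, with a coefficient of magnitude at most $1$, and $\sum_j\varepsilon_j\le1$.

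A block with $j<J$ is used at most $2^j$ times, so (3) allows the variance $2^{j+1}/\varepsilon_j^2$ at each of them. At any time, these variances sum to at most $200\cdot2^J$.

For a block with $j=J$, (3) allows the variance $50\sigma|A|^{t-r}$ at time $t$. The endpoints of these blocks are $2^J$ apart, and $|A|^r$ is nonincreasing. Their variances therefore sum to at most $50\sigma(1+\sigma/2^J)\le100\sigma$.

The total variance is at most $500\sigma\le1000\Delta^2$. ∎
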